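\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Ctr}{C_{\mathrm{tr}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}
\title{Secret Keys Through an Untrusted Relay: The Rate Region for a Fast Broadcast Link and the Key Rate per Broadcast Bit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two users who observe correlated finite-alphabet sources and generate a secret key through an untrusted relay. Each user sends one rate-limited message to the relay, which answers with one rate-limited broadcast. Kittichokechai, Schaefer, and Caire gave inner and outer bounds for this problem. For every source, we determine the communication-key rate region in single-letter form when the broadcast rate is at least as large as each uplink rate. In this regime the earlier inner bound, taken with coded time sharing, is tight for sources of full support, but for other sources it can lose an arbitrarily large factor. For slower broadcast links we give a scheme in which the relay learns the sources up to a group action. For additive sources over finite fields and sufficiently large uplink rates, it achieves the key capacity at every broadcast rate. For every dependent source and all positive uplink rates, it achieves the optimal number of key bits per broadcast bit as the broadcast rate tends to zero. This number is the same as for a trusted relay that observes both sources.
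\end{abstract}

\section{Introduction}
Two devices that want to turn correlated observations into a secret key often can reach each other only through a server. The server can reduce the traffic by processing what it receives, but it should not learn the key. Kittichokechai, Schaefer, and Caire \cite{KSC} modeled this situation by two uplinks of rates $R_1$ and $R_2$, followed by a broadcast link of rate $R_c$. In the scheme behind their inner bound, the users send Wyner--Ziv bin indices and the relay forwards their modulo sum. Their outer bound does not meet this inner bound. They also found the key capacity for a trusted relay that observes both sources.

In this work we improve both bounds. For finite-alphabet sources we obtain three exact results.
\begin{itemize}
\item For $R_c\ge\max\{R_1,R_2\}$, we characterize the rate region of every source (Corollary~\ref{cor:region}). An optimal scheme also extracts the common part that the sources acquire \emph{after} both descriptions are known.
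\item For additive sources over a finite field and sufficiently large uplink rates, we find the key capacity at every $R_c$ (Theorem~\ref{thm:additive}). It is the smaller of $I(X;Y)$ and the trusted-relay capacity.
\item For every dependent source and all $R_1,R_2>0$, we show that the key capacity has the same slope at $R_c=0$ as the trusted-relay capacity (Theorem~\ref{thm:slope}). Consequently, the inner bound of \cite{KSC} is strictly suboptimal for every dependent source without a common part (Corollary~\ref{cor:strict}).
\end{itemize}
We do not determine the whole region of a general source when $R_c<\max\{R_1,R_2\}$.

Key agreement by public discussion goes back to \cite{Maurer,AC1}, and rate constraints were studied in \cite{AC2,CN}. The characterizations in \cite{Tyagi,LCV2} concern users who speak in turn, so that a message may depend on the previous ones. Here the two messages are simultaneous. Our converse uses the conditioning of Kaspi \cite{Kaspi}, and adds a step that removes the key from the auxiliary random variables. The common part of two sources is due to G\'acs and K\"orner \cite{GK}, and conditional versions appear, e.g., in \cite{CFH}. Helpers that observe all sources were treated in \cite{AC2,LCV1}, and \cite{LCV1} relates their key rate per communicated bit to hypercontractivity.

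Our second scheme also builds on known ideas. Both users apply the same linear code, as in K\"orner and Marton \cite{KM}. The key is a position within a coset, as in Ye and Narayan \cite{YN}. Group structure hides it from the relay, as in the untrusted-relay channel codes of He and Yener \cite{HY}. For general sources, we place the key in the position of one selected block among many, a device familiar from \cite{Verdu,HS}.

Section~\ref{sec:fast} formulates the problem and treats the fast broadcast link. Section~\ref{sec:sym} gives the scheme for sources with symmetries, and Section~\ref{sec:slow} applies it to general sources. Detailed proofs are in the appendices. We use the notation and the typical sets of \cite{EK}. Logarithms are binary, and $h$ is the binary entropy function.

\section{Untrusted Relay With a Fast Broadcast Link}\label{sec:fast}
\subsection{Problem Formulation}
The model is that of \cite{KSC}. Users 1 and 2 observe $X^n$ and $Y^n$, where the pairs $(X_i,Y_i)$ are i.i.d.\ with law $P_{XY}$ on a finite set $\mathcal X\times\mathcal Y$. The source is \emph{dependent} if $I(X;Y)>0$. It is \emph{indecomposable} if every function of $X$ that almost surely equals a function of $Y$ is almost surely constant.

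\begin{definition}
A code of length $n$ consists of deterministic maps that produce
\begin{itemize}
\item uplink messages $W_1=f_1(X^n)\in\mathcal W_1$ and $W_2=f_2(Y^n)\in\mathcal W_2$,
\item a broadcast message $W_c=f_r(W_1,W_2)\in\mathcal W_c$,
\item keys $K_1=g_1(W_c,X^n)$ and $K_2=g_2(W_c,Y^n)$. \hfill$\lozenge$
\end{itemize}
\end{definition}

\begin{definition}\label{def:ach}
A tuple $(R_1,R_2,R_c,R_k)\in\mathbb R_+^4$ is \emph{achievable} if, for every $\delta>0$ and all large $n$, some code satisfies
\begin{align*}
\Pr(K_1\ne K_2)&\le\delta, & \log|\mathcal W_j|&\le n(R_j+\delta),\quad j=1,2,c,\\
H(K_1)&\ge n(R_k-\delta), & I(K_1,K_2;W_1,W_2)&\le n\delta .
\end{align*}
The achievable tuples form the \emph{communication-key rate region} $\mathcal R$. The \emph{key capacity} $C(R_1,R_2,R_c)$ is the largest $R_k$ with $(R_1,R_2,R_c,R_k)\in\mathcal R$. \hfill$\lozenge$
\end{definition}

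The region $\mathcal R$ is closed, and concatenating codes shows that it is convex. Two results of \cite{KSC} serve as benchmarks. The first is the inner bound
\begin{equation}\label{eq:old}
\begin{aligned}
\min\{R_1,R_c\}&\ge I(X;U_1|Y,Q),\qquad \min\{R_2,R_c\}\ge I(Y;U_2|X,Q),\\
R_k&\le I(Y;U_1|Q)+I(X;U_2|Q)-I(U_1;U_2|Q)\\
&=I(X;Y)-I(X;Y|U_1,U_2,Q),
\end{aligned}
\end{equation}
where the joint law has the form
\begin{equation}\label{eq:law}
P_QP_{XY}P_{U_1|XQ}P_{U_2|YQ}.
\end{equation}
Theorem 1 of \cite{KSC} states the convex hull of the tuples with constant $Q$. We compare against the coded time-sharing form \eqref{eq:old}, which contains that convex hull, and write $C_0(R_1,R_2,R_c)$ for its largest key rate.

The second benchmark is a trusted relay, which observes $(X^n,Y^n)$ and has to hide the key only from an observer of $W_c$. By \cite[Theorem 4]{KSC}, its key capacity is
\begin{equation}\label{eq:ctr}
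\Ctr(R_c)=\max_{P_{V|XY}}\{\mu(V):\ I(X,Y;V)-\mu(V)\le R_c\},
\end{equation}
where $\mu(V)=\min\{I(X;V),I(Y;V)\}$.

\subsection{Results}
Let $\mathcal S$ be the set of triples $(R_1,R_2,R_k)\in\mathbb R_+^3$ such that
\begin{align}
R_1&\ge I(X;U_1|Y,Q),\label{eq:S1}\\
R_2&\ge I(Y;U_2|X,Q),\label{eq:S2}\\
R_k&\le I(X;Y)-I(X;Y|U_1,U_2,J,Q)\label{eq:S3}
\end{align}
for some law \eqref{eq:law} and some maps $\phi_1,\phi_2$ with
\begin{equation}\label{eq:J}
J=\phi_1(X,U_1,U_2,Q)=\phi_2(Y,U_1,U_2,Q)\quad\text{almost surely},
\end{equation}
where $|\mathcal Q|\le5$, $|\mathcal U_1|\le|\mathcal X|+3$, $|\mathcal U_2|\le|\mathcal Y|+3$, and $|\mathcal J|\le|\mathcal X|$. By \eqref{eq:J}, the key rate in \eqref{eq:S3} exceeds the one in \eqref{eq:old} by $H(J|U_1,U_2,Q)$.

\begin{theorem}[Inner Bound]\label{thm:inner}
If $(\min\{R_1,R_c\},\min\{R_2,R_c\},R_k)\in\mathcal S$, then $(R_1,R_2,R_c,R_k)\in\mathcal R$.
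\end{theorem}
\begin{IEEEproof}
The users exchange codewords $U_1^n$ and $U_2^n$ as in \cite{KSC}. Both then compute $J^n$ letter by letter, and hash the three sequences to a key. See Appendix~\ref{app:inner}.
\end{IEEEproof}

\begin{theorem}[Outer Bound]\label{thm:outer}
If $(R_1,R_2,R_c,R_k)\in\mathcal R$, then $(R_1,R_2,R_k)\in\mathcal S$ and $R_k\le\Ctr(R_c)$.
\end{theorem}
\begin{IEEEproof}
The second claim holds because a trusted relay can compute $W_1$ and $W_2$ itself. For the first claim, we condition on $(X^{i-1},Y_{i+1}^n)$ and take the messages alone as $U_1$ and $U_2$. Given these variables and $(X_i,Y_i)$, the two keys are independent. Since they agree with high probability, they are nearly deterministic, and what remains of them is a variable $J$ as in \eqref{eq:J}. See Appendix~\ref{app:outer}.
\end{IEEEproof}

\begin{corollary}[Rate Region]\label{cor:region}
Let $R_c\ge\max\{R_1,R_2\}$. For every finite source, $(R_1,R_2,R_c,R_k)\in\mathcal R$ if and only if $(R_1,R_2,R_k)\in\mathcal S$. If, in addition, the sets $\{y:P_{XY}(x,y)>0\}$, $x\in\mathcal X$, are totally ordered by inclusion, then $C(R_1,R_2,R_c)=C_0(R_1,R_2,R_c)$. This applies in particular to sources of full support.
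\end{corollary}
\begin{IEEEproof}
The first claim combines the two theorems. Given a value of $(U_1,U_2,Q)$, the support of $(X,Y)$ is the intersection of the support of $P_{XY}$ with a product set. If it contains $(x,y)$ and $(x',y')$, then the ordering implies that it contains $(x,y')$ or $(x',y)$. By \eqref{eq:J}, $J$ has the same value at $(x,y)$ and at $(x',y')$. Thus $H(J|U_1,U_2,Q)=0$.
\end{IEEEproof}

\begin{remark}
The first part of Corollary~\ref{cor:region} also gives the key capacity of two users who exchange simultaneous public messages of rates $R_1$ and $R_2$ without a relay.
\end{remark}

\begin{remark}
The converse in \cite{KSC} places the keys inside $U_1$ and $U_2$. This destroys the factorization \eqref{eq:law}, and \cite[Theorem 2]{KSC} therefore allows any $P_{U_1U_2|XY}$. Taking $U_1$ to be a one-time pad and $U_2$ the encryption of $(X,Y)$ shows that this outer bound contains $(0,0,0,H(X,Y))$. Hence it does not constrain the communication rates.
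\end{remark}

\subsection{Example and Discussion}
The gain from $J$ can be arbitrarily large. The following source is in the spirit of the pointer-chasing sources studied in \cite{GS}. Let $S_1,S_2$ be fair bits and let $A_0,A_1,N$ be uniform $t$-bit strings, all independent. Put $S=S_1\oplus S_2$, $B_S=A_S$, $B_{S\oplus1}=N$, and
\[
X=(S_1,A_0,A_1),\qquad Y=(S_2,B_0,B_1).
\]
This law is symmetric in $X$ and $Y$, and $I(X;Y)=t$. Any two values of $X$ that differ in $S_1$ are compatible with a common value of $Y$. The source is therefore indecomposable, and the extension to common components in \cite[Theorem 3]{KSC} adds nothing.

The choice $U_1=S_1$, $U_2=S_2$, $J=A_S$ gives $C(1,1,1)=t$. On the other hand, every $U_1$ with $U_1-X-Y$ satisfies
\begin{align*}
I(U_1;Y)\le I(U_1;S_1,Y)&=I(U_1;S_1)+\tfrac12I(U_1;A_0|S_1)+\tfrac12I(U_1;A_1|S_1)\\
&\le\tfrac12I(U_1;S_1)+\tfrac12I(U_1;X),
\end{align*}
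because $A_0$ and $A_1$ are independent given $S_1$. Hence $I(U_1;Y)\le1+I(X;U_1|Y)$. The same holds for $U_2$, and averaging over $Q$ gives
\[
C_0(1,1,1)\le4,\qquad\text{whereas}\qquad C(1,1,1)=t .
\]

It also follows that the key capacity is discontinuous in $P_{XY}$ at positive communication rates. Take $t\ge5$ and mix the source with the uniform law with weight $\lambda>0$. The mixture has full support, so its capacity at $(1,1,1)$ equals its value of $C_0$. By compactness of the set of test channels, the upper limit of this value as $\lambda\to0$ is at most $4$.

\section{Sources With Symmetries}\label{sec:sym}
When the broadcast link is slow, we would like the relay to choose a joint description $V$ of both sources, as a trusted relay does. It can do so without learning the key if it knows the sources up to a symmetry.

Let the additive group of a finite field $\F_q$ act on finite sets $\mathcal X$, $\mathcal Y$, and $\mathcal V$. Call $P_{XYV}$ \emph{invariant} if $P_{XYV}(c\cdot x,c\cdot y,c\cdot v)=P_{XYV}(x,y,v)$ for all $c\in\F_q$. Write $\bar X$ and $\bar V$ for the orbits of $X$ and $V$.

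\begin{theorem}[Inner Bound]\label{thm:sym}
If $P_{XYV}$ is invariant, then $\mathcal R$ contains every tuple in $\mathbb R_+^4$ that satisfies
\begin{align*}
R_1\ge H(X|Y),\qquad R_2&\ge H(Y|X),\qquad R_1+R_2+R_k\ge H(X,Y),\\
R_c+R_k&\ge I(X,Y;V),\\
R_k&\le\min\{I(X;Y|\bar X),\,I(X;V|\bar V),\,I(Y;V|\bar V)\}.
\end{align*}
\end{theorem}
\begin{IEEEproof}
A linear code of rate close to $R_k$ acts on sequences by shifts. Each user sends a hash of the orbit of its sequence, from which the relay recovers $(X^n,Y^n)$ up to an unknown common shift. The relay announces a codeword $V^n$ such that some shift of it fits both sources. That shift is the key. See Appendix~\ref{app:sym}.
\end{IEEEproof}

Call the source \emph{additive} if $X$ is uniform on $\F_q$ and $Y=X+Z$, where $Z$ is independent of $X$ and has an arbitrary law.

\begin{theorem}[Additive Sources]\label{thm:additive}
For an additive source and any $R_c\ge0$, let $C^*=\min\{I(X;Y),\Ctr(R_c)\}$. If $R_1,R_2\ge H(Z)$ and $R_1+R_2\ge H(X,Y)-C^*$, then
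\[
C(R_1,R_2,R_c)=C^* .
\]
In particular, this holds for every $R_c$ when $R_1,R_2\ge\log q$.
\end{theorem}
\begin{IEEEproof}
The converse follows from Theorem~\ref{thm:outer}. For achievability, we make an optimizer of \eqref{eq:ctr} invariant and apply Theorem~\ref{thm:sym}. See Appendix~\ref{app:additive}.
\end{IEEEproof}

\section{General Sources With a Slow Broadcast Link}\label{sec:slow}
A general source has no symmetry at the level of single letters. A block of i.i.d.\ letters, however, is invariant under permutations of its positions. This is enough to match the trusted relay to first order in $R_c$.

\subsection{Result}
Define
\[
\Gamma=\sup_{P_{V|XY}:\ \mu(V)>0}\ \frac{\mu(V)}{I(X,Y;V)-\mu(V)},
\]
where $V$ has a finite alphabet and a zero denominator gives the value $\infty$.

\begin{theorem}[Key Bits per Broadcast Bit]\label{thm:slope}
For every dependent finite source and all fixed $R_1,R_2>0$,
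\[
\lim_{R_c\downarrow0}\frac{C(R_1,R_2,R_c)}{R_c}=\lim_{R_c\downarrow0}\frac{\Ctr(R_c)}{R_c}=\Gamma .
\]
\end{theorem}
\begin{IEEEproof}
Theorem~\ref{thm:outer} and \eqref{eq:ctr} give $C(R_1,R_2,R_c)\le\Ctr(R_c)\le\Gamma R_c$ for $R_c>0$. For the lower bound, we apply Theorem~\ref{thm:sym} to a super-letter made of $q$ blocks, which $\F_q$ permutes. The variable $V$ describes one block, and the position of that block supplies the key. See Appendix~\ref{app:slope}.
\end{IEEEproof}

\subsection{Comparison to the Forwarding Scheme}
\begin{corollary}\label{cor:strict}
For every dependent indecomposable finite source and all $R_1,R_2>0$,
\[
\liminf_{R_c\downarrow0}\frac{C(R_1,R_2,R_c)-C_0(R_1,R_2,R_c)}{R_c}\ge1 .
\]
\end{corollary}
\begin{IEEEproof}
For an indecomposable source there is an $s<1$ such that $I(U_1;Y)\le sI(U_1;X)$ whenever $U_1-X-Y$ \cite{AG}. Hence there is a smallest finite $\gamma_1$ with $I(U_1;Y)\le\gamma_1I(X;U_1|Y)$ for all such $U_1$. Define $\gamma_2$ symmetrically. By \eqref{eq:old}, $C_0\le(\gamma_1+\gamma_2)R_c$.

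Take test channels with $r_1=I(X;U_1|Y)>0$ and $r_2=I(Y;U_2|X)>0$, and put $r=r_1r_2/(r_1+r_2)$. Let $V=(\Theta,U_\Theta)$, where $\Theta$ is independent of the other variables and $\Pr(\Theta=j)=r/r_j$ for $j=1,2$. Then $I(X;V|Y)=I(Y;V|X)=r$ and
\[
I(X;V)=I(Y;V)=r\Big(1+\frac{I(U_1;Y)}{r_1}+\frac{I(U_2;X)}{r_2}\Big).
\]
Thus $\Gamma\ge1+\gamma_1+\gamma_2$, and Theorem~\ref{thm:slope} gives the claim.
\end{IEEEproof}

\emph{Binary example:} Consider the additive source with $q=2$ and $\Pr(Z=1)=p\in(0,1/2)$. If $X\ne Y$, let $V$ be a fair bit. If $X=Y$, let $V$ be $X$ flipped with probability $a=p/(2-2p)$. Then $\mu(V)=1-h(p)$ and $I(X,Y;V)=(1-p)(1-h(a))$; the full set of attainable mutual informations is described in \cite{Yu}. By Theorem~\ref{thm:additive}, the maximal key rate $1-h(p)$ is achievable with $R_1=R_2=h(p)$ and
\[
R_c=h(p)-p-(1-p)h(a).
\]

In \eqref{eq:old}, this key rate requires $I(X;Y|U_1,U_2,Q)=0$. Fix a value of $Q$. The $2\times2$ matrix with entries $P_{XY}(x,y)P(u_1|x)P(u_2|y)$ is singular only if $u_1$ determines $X$ or $u_2$ determines $Y$. All pairs of possible values $u_1$ and $u_2$ occur, so $U_1$ determines $X$ or $U_2$ determines $Y$. Hence \eqref{eq:old} needs $R_c\ge h(p)/2$, whatever the uplink rates. At $p=1/4$ this exceeds $0.405$, while $R_c=0.074$ suffices for the new scheme.

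\emph{Gaussian example:} Let $X$ and $Y$ be standard jointly Gaussian with correlation $\rho\in(0,1)$, and fix $R_1,R_2>0$. For small $R_c$, the key rate obtained in \cite{KSC} is $\frac12\log\frac{1-\rho^22^{-4R_c}}{1-\rho^2}$, whose slope at zero is $2\rho^2/(1-\rho^2)$. Now let $V$ be $X+Y$ plus independent Gaussian noise of variance $\sigma^2$. Then
\[
I(X,Y;V)=\tfrac12\log\Big(1+\frac{2+2\rho}{\sigma^2}\Big),\qquad
I(X,Y;V)-\mu(V)=\tfrac12\log\Big(1+\frac{1-\rho^2}{\sigma^2}\Big).
\]
Fine finite quantizations of $X$, $Y$, and $V$ approximate these values. Applying Theorem~\ref{thm:slope} to the quantized sources and letting $\sigma\to\infty$ shows that every slope below $(1+\rho)/(1-\rho)$ is achievable. At the value $\rho=0.6$ used in \cite{KSC}, this raises $1.125$ to $4$. The ratio of the two slopes is unbounded as $\rho\to0$.

\appendices
\section{Proof of Theorem~\ref{thm:inner}}\label{app:inner}
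We construct codes in which each user computes its key from its own source and the other user's message. Such codes can be concatenated in the proportions $P_Q$. The relay then pads the two concatenated messages to equal length and broadcasts their bitwise sum, from which each user recovers the other's message. It therefore suffices to treat constant $Q$.

Put $r_1=I(X;U_1|Y)$, $r_2=I(Y;U_2|X)$, and $L=(U_1,U_2,J)$. By \eqref{eq:law} and \eqref{eq:J}, $I(X;L|Y)=r_1$ and $I(Y;L|X)=r_2$. Hence
\[
r_k:=I(X;Y)-I(X;Y|L)=I(X,Y;L)-r_1-r_2 .
\]
We may assume $r_k>0$. Fix $0<\epsilon<r_k/5$.

\emph{Encoding and decoding:} We use Wyner--Ziv coding in both directions, as in \cite{KSC}. The covering, packing, and Markov lemmas \cite[Chs.~11 and 12]{EK} give maps $X^n\mapsto(U_1^n,W_1)$ and $Y^n\mapsto(U_2^n,W_2)$, with $W_j$ of $\lceil n(r_j+\epsilon)\rceil$ bits, for which the following event $\mathcal E$ has probability tending to one. User 1 decodes $U_2^n$, User 2 decodes $U_1^n$, and $(X^n,Y^n,U_1^n,U_2^n)$ is jointly typical, with a typicality parameter as small as we wish.

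A typical sequence contains no letter of probability zero. So on $\mathcal E$, applying $\phi_1$ and $\phi_2$ letter by letter gives both users the same $J^n$, and $(X^n,Y^n,L^n)$ is jointly typical. At most $2^{n(H(X,Y|L)+\epsilon)}$ source pairs are typical with a given $l^n$, and each has probability at most $2^{-n(H(X,Y)-\epsilon)}$. Therefore, for large $n$,
\[
\Pr(L^n=l^n\,|\,\mathcal E)\le\alpha:=2\cdot2^{-n(r_1+r_2+r_k-2\epsilon)} .
\]

\emph{Key rate and leakage:} We use the leftover hash lemma \cite{HILL} in the following form. If no value of a variable $\Lambda$ has probability above $\alpha$, and $W$ takes values in $\mathcal W$, then for every finite set $\mathcal K$ there is a map $\varphi$ into $\mathcal K$ such that the law of $(\varphi(\Lambda),W)$ is within total variation $\frac12\sqrt{\alpha|\mathcal W||\mathcal K|}$ of $\mathrm{Unif}(\mathcal K)\times P_W$.

Apply it conditionally on $\mathcal E$, with $\Lambda=L^n$, $W=(W_1,W_2)$, and $\log|\mathcal K|=\lfloor n(r_k-5\epsilon)\rfloor$. Then $\alpha|\mathcal W||\mathcal K|\le8\cdot2^{-n\epsilon}$. Each user applies $\varphi$ to its version of $L^n$, so the keys agree on $\mathcal E$. Since $\Pr(\mathcal E)\to1$, the unconditional law of $(K_1,W)$ is within $o(1)$ of $\mathrm{Unif}(\mathcal K)\times P_W$. Thus $H(K_1|W)\ge\log|\mathcal K|-o(n)$. Fano's inequality gives $H(K_2|K_1)=o(n)$, and so $I(K_1,K_2;W)=o(n)$. Letting $\epsilon\to0$ completes the proof.

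\section{Proof of Theorem~\ref{thm:outer}}\label{app:outer}
Fix $\delta\in(0,1/2)$ and a code of length $n\ge1/\delta$ as in Definition~\ref{def:ach}. Put
\[
W=(W_1,W_2),\quad Q_i=(X^{i-1},Y_{i+1}^n),\quad \Omega_i=(W,Q_i),\quad \eta=h(\delta)+\delta\log(|\mathcal X||\mathcal Y|).
\]
The key $K_1$ takes at most $|\mathcal X|^n|\mathcal Y|^n$ values, so Fano's inequality gives $H(K_1|Y^n,W)\le H(K_1|K_2)\le n\eta$.

\emph{Rates:} Since $(X_i,Y_i)$ is independent of the other source letters,
\begin{equation}\label{eq:rate}
n(R_1+\delta)\ge I(X^n;W_1|Y^n)=\sum_{i}\big[H(X_i|Y_i)-H(X_i|W_1,X^{i-1},Y^n)\big]\ge\sum_iI(X_i;W_1|Y_i,Q_i).
\end{equation}
Expanding in the opposite order gives $n(R_2+\delta)\ge\sum_iI(Y_i;W_2|X_i,Q_i)$. For the key rate,
\begin{align}
n(R_k-2\delta-\eta)&\overset{(a)}{\le}I(K_1;Y^n|W)\nonumber\\
&\overset{(b)}{=}I(X^n;Y^n|W)-I(X^n;Y^n|K_1,W)\nonumber\\
&\overset{(c)}{\le}nI(X;Y)-\sum_{i,j}I(X_i;Y_j|K_1,W,X^{i-1},Y_{j+1}^n)\nonumber\\
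&\overset{(d)}{\le}nI(X;Y)-\sum_iI(X_i;Y_i|K_1,\Omega_i).\label{eq:key}
\end{align}
Here $(a)$ uses the leakage constraint and the Fano bound, and $(b)$ holds because $K_1$ is a function of $(X^n,W)$. Step $(c)$ uses the chain rule and $I(X^n;Y^n|W_1,W_2)\le I(X^n;Y^n|W_1)\le I(X^n;Y^n)$, which holds because each message is a function of one source. Step $(d)$ keeps only the terms with $j=i$.

\emph{Factorization:} Fix $i$. Given $Q_i$, the three variables $(X_i,Y_i)$, $X_{i+1}^n$, and $Y^{i-1}$ are mutually independent. Moreover, $W_1$ is a function of $(Q_i,X_i,X_{i+1}^n)$, and $W_2$ is a function of $(Q_i,Y_i,Y^{i-1})$. The joint law therefore factors as
\begin{equation}\label{eq:factor}
P_{Q_i}\,P_{X_iY_i}\,P_{W_1X_{i+1}^n|X_iQ_i}\,P_{W_2Y^{i-1}|Y_iQ_i}.
\end{equation}
In particular, $(Q_i,X_i,Y_i,W_1,W_2)$ has a law of the form \eqref{eq:law}.

\emph{Removing the key:} The key $K_1$ is a function of $(\Omega_i,X_i,X_{i+1}^n)$, and $K_2$ is a function of $(\Omega_i,Y_i,Y^{i-1})$. By \eqref{eq:factor}, there are conditional laws $p_1,p_2$ with
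\[
\Pr(K_1=k_1,K_2=k_2\,|\,X_i,Y_i,\Omega_i)=p_1(k_1|X_i,\Omega_i)\,p_2(k_2|Y_i,\Omega_i).
\]
Let $\kappa_1=\kappa_1(X_i,\Omega_i)$ and $\kappa_2=\kappa_2(Y_i,\Omega_i)$ be most likely values under $p_1$ and $p_2$. Since $\sum_kp_1(k)p_2(k)\le\max_kp_j(k)$ for $j=1,2$, taking expectations gives
\[
\Pr(K_j=\kappa_j)\ge\Pr(K_1=K_2)\ge1-\delta .
\]
Hence $\Pr(\kappa_1\ne\kappa_2)\le3\delta$. Let $E$ be the indicator of $\{K_1\ne\kappa_1\}$. Then
\begin{align*}
H(Y_i|\kappa_1,\Omega_i)&\le H(E)+\Pr(E=1)\log|\mathcal Y|+\Pr(E=0)H(Y_i|K_1,\Omega_i,E=0)\\
&\le\eta+H(Y_i|K_1,\Omega_i).
\end{align*}
Also $H(Y_i|X_i,\kappa_1,\Omega_i)=H(Y_i|X_i,\Omega_i)\ge H(Y_i|X_i,K_1,\Omega_i)$. Subtracting, we get
\begin{equation}\label{eq:round}
I(X_i;Y_i|\kappa_1,\Omega_i)\le I(X_i;Y_i|K_1,\Omega_i)+\eta .
\end{equation}

For each value of $\Omega_i$, the map $\kappa_1$ has at most $|\mathcal X|$ values. Give them distinct labels in $[1:|\mathcal X|]$, and give every other key value the label $1$. Let $J_{1,i}$ and $J_{2,i}$ be the labels of $\kappa_1$ and $\kappa_2$. Then \eqref{eq:round} holds with $J_{1,i}$ in place of $\kappa_1$, and $\Pr(J_{1,i}\ne J_{2,i})\le3\delta$.

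Let $T$ be uniform on $[1:n]$ and independent of the sources. Set $Q=(T,Q_T)$, $(X,Y)=(X_T,Y_T)$, $U_j=W_j$, and $J_j=J_{j,T}$. The law has the form \eqref{eq:law}, with $J_1=\phi_1(X,U_1,U_2,Q)$ and $J_2=\phi_2(Y,U_1,U_2,Q)$ for some maps $\phi_1,\phi_2$. By \eqref{eq:rate}, \eqref{eq:key}, and \eqref{eq:round},
\begin{equation}\label{eq:approx}
\begin{aligned}
I(X;U_1|Y,Q)&\le R_1+\delta, & I(X;Y|U_1,U_2,J_1,Q)&\le I(X;Y)-R_k+2\delta+2\eta,\\
I(Y;U_2|X,Q)&\le R_2+\delta, & \Pr(J_1\ne J_2)&\le3\delta .
\end{aligned}
\end{equation}

\emph{Cardinalities and the limit:} Condition on a value of $Q$. Keep $P_{X|U_1}$, $P_{U_2|Y}$, $\phi_1$, and $\phi_2$ fixed, and vary the weights $P_{U_1}$. The law of $(X,Y,U_2)$ given $U_1=u$ does not depend on these weights. Preserving $P_X$, $H(X|Y,U_1)$, $I(X;Y|U_1,U_2,J_1)$, and $\Pr(J_1\ne J_2)$ thus amounts to $|\mathcal X|+3$ linear equations. They have a nonnegative solution with at most $|\mathcal X|+3$ nonzero entries, and this change does not affect $I(Y;U_2|X)$.

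Reduce $U_2$ in the same way. Finally, reduce $Q$ to five values, preserving the total mass and the four left-hand sides in \eqref{eq:approx}.

All alphabets are now bounded independently of $\delta$. Along some sequence $\delta\to0$, the maps $\phi_1,\phi_2$ stay the same and $P_Q$, $P_{U_1|XQ}$, $P_{U_2|YQ}$ converge. The left-hand sides in \eqref{eq:approx} are continuous in these laws. The limit therefore satisfies \eqref{eq:S1}--\eqref{eq:J}.

\section{Proof of Theorem~\ref{thm:sym}}\label{app:sym}
Assume $R_k>0$, and fix $0<\epsilon<R_k/3$. Boldface denotes sequences of length $n$. Let $G=\F_q^\ell$ with $\ell=\lfloor n(R_k-2\epsilon)/\log q\rfloor$, so that for large $n$,
\[
2^{n(R_k-3\epsilon)}\le|G|\le2^{n(R_k-2\epsilon)} .
\]
Take $|\mathcal W_j|=\lceil2^{n(R_j+5\epsilon)}\rceil$ for $j=1,2,c$. A matrix $M\in\F_q^{\ell\times n}$ defines an action of $G$ on sequences by $(g\bx)_i=(gM)_i\cdot x_i$, and likewise for $\by$ and $\bv$. Call a set of pairs or triples of sequences \emph{invariant} if it is preserved when the same $g$ acts on every component. Each such common shift preserves $P_{XYV}^n$.

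\emph{Choice of the linear code:} Let $(A,B)$ be one of $(Y,X)$, $(X,V)$, and $(Y,V)$, and put
\[
\tilde P_{AB}(a,b)=\frac1q\sum_{c\in\F_q}P_{AB}(a,c\cdot b).
\]
Since $P_B$ is constant on each orbit, $\tilde P_{AB}=P_{A\bar B}P_{B|\bar B}$. Thus $D(P_{AB}\|\tilde P_{AB})=I(A;B|\bar B)\ge R_k$. The set
\[
\mathcal T_{AB}=\{(\mathbf a,\mathbf b):P^n_{AB}(\mathbf a,\mathbf b)>2^{n(R_k-\epsilon)}\tilde P^n_{AB}(\mathbf a,\mathbf b)\}
\]
is invariant. It satisfies $\tilde P_{AB}^n(\mathcal T_{AB})\le2^{-n(R_k-\epsilon)}$ and, by the law of large numbers, $P_{AB}^n(\mathcal T_{AB})\to1$. Define
\[
\mathcal D_{AB}=\{(\mathbf a,\mathbf b)\in\mathcal T_{AB}:(\mathbf a,g\mathbf b)\notin\mathcal T_{AB}\text{ for all }g\ne0\}.
\]
This set is also invariant, and it has the following uniqueness property:
\begin{equation}\label{eq:unique}
\text{for each }(\mathbf a,\mathbf b),\text{ at most one }g\in G\text{ satisfies }(\mathbf a,g\mathbf b)\in\mathcal D_{AB}.
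\end{equation}

If $M$ is uniformly random and $g\ne0$, then $gM$ is uniform on $\F_q^n$, so $(\mathbf A,g\mathbf B)$ has law $\tilde P^n_{AB}$. By the union bound, the mean of $P^n_{AB}(\mathcal T_{AB}\setminus\mathcal D_{AB})$ over $M$ is at most $2^{-n\epsilon}$. We can therefore fix one $M$ for each $n$ so that $P_{AB}^n(\mathcal D_{AB})\to1$ for all three pairs.

\emph{Encoding:} Assign to each orbit $G\bx$ an independent uniform index in $\mathcal W_1$, and to each orbit $G\by$ an independent uniform index in $\mathcal W_2$. Each user sends the index of the orbit of its sequence.

\emph{Decoding at the relay:} Let $\mathcal A$ consist of the pairs $(\bx,\by)$ with $(\by,\bx)\in\mathcal D_{YX}$ and
\[
P^n(\bx,\by)\ge2^{-n(H(X,Y)+\epsilon)},\quad P^n(\bx|\by)\ge2^{-n(H(X|Y)+\epsilon)},\quad P^n(\by|\bx)\ge2^{-n(H(Y|X)+\epsilon)}.
\]
This set is invariant, and its probability tends to one. It splits into \emph{classes} $\{(g\bx,g\by):g\in G\}$.

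If $(\bx,\by)$ and $(g\bx,g'\by)$ both lie in $\mathcal A$, then so does $((g-g')\bx,\by)$, and \eqref{eq:unique} forces $g=g'$. So a class is determined by its pair of orbits $(G\bx,G\by)$. By \eqref{eq:unique}, $g\bx=\bx$ also forces $g=0$, so each class has $|G|$ elements. Hence there are at most $2^{n(H(X,Y)-R_k+4\epsilon)}$ classes. A class whose second orbit is $G\by$ contains a pair $(\bx',\by)$, so there are at most $2^{n(H(X|Y)+\epsilon)}$ such classes. Likewise, at most $2^{n(H(Y|X)+\epsilon)}$ classes have a given first orbit.

The relay looks for a unique class that agrees with $(W_1,W_2)$. A wrong class differs from the true one in the first orbit only, in the second only, or in both. For a source pair in $\mathcal A$, the probability that some wrong class agrees with $(W_1,W_2)$ is thus at most
\[
2^{n(H(X|Y)-R_1-4\epsilon)}+2^{n(H(Y|X)-R_2-4\epsilon)}+2^{n(H(X,Y)-R_k-R_1-R_2-6\epsilon)},
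\]
which tends to zero.

\emph{Relay mapping:} Let $\mathcal B$ consist of the triples with $(\bx,\bv)\in\mathcal D_{XV}$, $(\by,\bv)\in\mathcal D_{YV}$, and
\[
P^n_{XYV}(\bx,\by,\bv)\le2^{n(I(X,Y;V)+\epsilon)}P^n_{XY}(\bx,\by)P^n_V(\bv).
\]
This set is invariant, and $P^n_{XYV}(\mathcal B)\to1$. Draw codewords $\mathbf V(w)$, $w\in\mathcal W_c$, independently from $P_V^n$. Say that $w$ \emph{serves} $(\bx,\by)$ if $(\bx,\by,g\mathbf V(w))\in\mathcal B$ for some $g$. By invariance, an index that serves one pair of a class serves all of them. The relay broadcasts the smallest index that serves the decoded class. If decoding fails or no such index exists, it broadcasts $1$.

Let $\mathcal B_{\bx\by}=\{\bv:(\bx,\by,\bv)\in\mathcal B\}$ and $\pi(\bx,\by)=P^n_{V|XY}(\mathcal B_{\bx\by}|\bx,\by)$. By \eqref{eq:unique}, the events $\{g\mathbf V(w)\in\mathcal B_{\bx\by}\}$, $g\in G$, are disjoint. Each $g\mathbf V(w)$ has law $P_V^n$. Therefore
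\[
\Pr(w\text{ serves }(\bx,\by))=|G|\,P_V^n(\mathcal B_{\bx\by})\ge|G|\,2^{-n(I(X,Y;V)+\epsilon)}\pi(\bx,\by)\ge2^{-n(R_c+4\epsilon)}\pi(\bx,\by).
\]
The probability that no index serves $(\bx,\by)$ is at most $\exp(-2^{n\epsilon}\pi(\bx,\by))$. Since $\pi(\mathbf X,\mathbf Y)\to1$ in probability, we can fix the index assignments and the codewords so that $W_c$ serves $(\mathbf X,\mathbf Y)$ with probability tending to one.

\emph{Decoding at the users:} User 1 sets $K_1$ to be the element $g$ with $(\mathbf X,g\bv(W_c))\in\mathcal D_{XV}$, which is unique by \eqref{eq:unique}. If there is none, it sets $K_1=\bot$. User 2 does the same with $\mathbf Y$ and $\mathcal D_{YV}$. Whenever $W_c$ serves $(\mathbf X,\mathbf Y)$, we have $K_1=K_2\ne\bot$.

\emph{Key rate and leakage:} Replace $(\mathbf X,\mathbf Y)$ by $(g\mathbf X,g\mathbf Y)$. This preserves the law of the sources and the values of $W_1$, $W_2$, and $W_c$. It changes $K_1$ into $K_1+g$, where $\bot+g=\bot$. Hence, given $K_1\ne\bot$, the key $K_1$ is exactly uniform on $G$ and independent of $(W_1,W_2)$. It follows that
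\[
H(K_1)\ge\Pr(K_1\ne\bot)\log|G|,\qquad I(K_1;W_1,W_2)\le h(\Pr(K_1=\bot))\to0 .
\]
Fano's inequality gives $H(K_2|K_1)=o(n)$, so $I(K_1,K_2;W_1,W_2)=o(n)$. Letting $\epsilon\to0$ completes the proof.

\section{Proof of Theorem~\ref{thm:additive}}\label{app:additive}
It remains to prove achievability, and we may assume $C^*>0$. Take an optimizer of \eqref{eq:ctr}. Erasing it independently with a fixed probability multiplies its mutual informations with $X$, $Y$, and $(X,Y)$ by a common factor. So there is a $V_0$ with $\mu(V_0)=C^*$ and $I(X,Y;V_0)\le R_c+C^*$.

Let $T$ be uniform on $\F_q$ and independent of $(X,Y)$. Draw $S$ from $P_{V_0|XY}(\cdot|X-T,Y-T)$, and set $V=(T,S)$. Let $\F_q$ act by translation on $X$, $Y$, and $T$, leaving $S$ fixed. Then $P_{XYV}$ is invariant, $\bar X$ is constant, and $\bar V$ can be identified with $S$.

The triple $(X-T,Y-T,S)$ has law $P_{XYV_0}$ and is independent of $T$. In particular, $X=(X-T)+T$ is independent of $S$, so
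\[
I(X;V|\bar V)=I(X;T,S)=I(X;S|T)=I(X;V_0).
\]
In the same way, $I(Y;V|\bar V)=I(Y;V_0)$. Also $I(X,Y;V)=I(X,Y;S|T)=I(X,Y;V_0)$, and $I(X;Y|\bar X)=I(X;Y)\ge C^*$. All conditions of Theorem~\ref{thm:sym} thus hold with $R_k=C^*$.

\section{Proof of Theorem~\ref{thm:slope}}\label{app:slope}
It remains to prove the lower bound. Fix $V_0$ with $\mu(V_0)>0$, put $I_0=I(X,Y;V_0)$, and fix $0<r<\mu(V_0)$. For large $m$, let $b=\lfloor mr\rfloor$ and $q=2^b$.

\emph{The super-source:} Group $mq$ source letters into $(\tilde X,\tilde Y)=(\tilde X_j,\tilde Y_j)_{j\in\F_q}$, where the blocks $(\tilde X_j,\tilde Y_j)$ are independent with law $P_{XY}^m$. Let $T$ be uniform on $\F_q$ and independent of the blocks. Draw $S$ from $P^m_{V_0|XY}(\cdot|\tilde X_T,\tilde Y_T)$, and put $V=(T,S)$. Define the actions
\[
(c\cdot\tilde x)_j=\tilde x_{j+c},\qquad(c\cdot\tilde y)_j=\tilde y_{j+c},\qquad c\cdot(t,s)=(t+c,s).
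\]
The field has characteristic two, so $(c\cdot\tilde x)_{t+c}=\tilde x_t$, and the law of $(\tilde X,\tilde Y,V)$ is invariant. The orbit of $V$ can be identified with $S$, which is independent of $T$. Moreover, $I(\tilde X,\tilde Y;V)=mI_0$. We now bound the three quantities that limit $R_k$ in Theorem~\ref{thm:sym}.

\emph{The users' terms:} The pair $(\tilde X_T,S)$ has law $P^m_{XV_0}$, while each of the other $q-1$ blocks is independent of $S$. Since $r<I(X;V_0)$, joint typicality decoding recovers $T$ from $(\tilde X,S)$ with error probability tending to zero as $m\to\infty$. By Fano's inequality,
\[
I(\tilde X;V|S)=b-H(T|\tilde X,S)=(1-o(1))b .
\]
The same holds with $\tilde Y$ in place of $\tilde X$.

\emph{The relay's term:} Let $O$ be the orbit of $\tilde X$. Let $A$ be uniform on $\F_q$ and independent of $(\tilde X,\tilde Y)$, and put $X'=A\cdot\tilde X$. Then $X'$ is independent of $A$. It determines $O$, and given $O$ it is independent of $(\tilde X,\tilde Y)$. Since also $I(A;\tilde Y|\tilde X,X')=0$,
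\begin{equation}\label{eq:align}
I(\tilde X;\tilde Y|O)=I(\tilde X;\tilde Y|X')=I(\tilde X,A;\tilde Y|X')\ge b-H(A|X',\tilde Y).
\end{equation}

Given $A=a$, the law of $(X',\tilde Y)$ is $\prod_jP^m_{XY}(x'_{j+a},\tilde y_j)$. For $a\ne a'$, the indices split into $q/2$ pairs $\{j,j+a+a'\}$, and within each pair the two laws match the blocks in opposite ways. Their Bhattacharyya coefficient is therefore $\beta^{mq/2}$, where
\[
\beta=\sum_{x,x',y,y'}\sqrt{P_{XY}(x,y)P_{XY}(x',y')P_{XY}(x',y)P_{XY}(x,y')} .
\]
By the Cauchy--Schwarz inequality, $\beta\le1$. Equality would require $P_{XY}(x,y)P_{XY}(x',y')=P_{XY}(x',y)P_{XY}(x,y')$ for all arguments, which means that $X$ and $Y$ are independent. Thus $\beta<1$. Maximum likelihood decoding recovers $A$ from $(X',\tilde Y)$ with error probability at most $q\beta^{mq/2}$, which tends to zero. By \eqref{eq:align} and Fano's inequality, $I(\tilde X;\tilde Y|O)\ge(1-o(1))b$.

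\emph{Conclusion:} There are numbers $k_m\le b$ with $k_m/m\to r$ such that all three terms are at least $k_m$. For large $m$ we have $0<k_m<mI_0$. Applying Theorem~\ref{thm:sym} to the super-source and dividing the rates by $mq$ gives
\[
\Big(H(X),\ H(Y),\ \frac{mI_0-k_m}{mq},\ \frac{k_m}{mq}\Big)\in\mathcal R .
\]
By convexity, this tuple remains in $\mathcal R$ when multiplied by any $\lambda\in[0,1]$. Keep $m$ fixed. For all sufficiently small $R_c$, we can choose $\lambda$ so that the third coordinate equals $R_c$ and the first two are at most $R_1$ and $R_2$. Hence
\[
\liminf_{R_c\downarrow0}\frac{C(R_1,R_2,R_c)}{R_c}\ge\frac{k_m}{mI_0-k_m}.
\]
Letting $m\to\infty$, then $r\uparrow\mu(V_0)$, and taking the supremum over $V_0$ gives the lower bound $\Gamma$.

\end{document}
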